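# How Long Does Clique-Informed Quadratic Optimization Take to Find a Maximal Independent Set?

Claude

*Autonomous unpublished manuscript*

## Abstract

The pCQO-MIS method of Alkhouri et al. (2025) searches for large independent sets by running projected momentum gradient descent on a quadratic relaxation with a clique term. A run is useful only if it reaches a maximal independent set. We ask whether it gets there, and how long this takes. On every graph, with generic parameters and under an explicit step-size bound, we show that it gets there from almost every initialization. The clique term makes all constrained stationary points nondegenerate, and the velocity retains randomness that the projection erases. However, we construct unweighted $n$-node graphs on which, for small step sizes and with probability $1-e^{-\Omega(n)}$, the first maximal independent set appears only after $n^{\Omega(n)}$ iterations. This is slower than exhaustive search for a maximum one. A second family forces $2^{\sqrt n}$ iterations throughout the classical range of stable step sizes. Without momentum, the method with high probability never finds a maximal independent set of these graphs. The lower bounds also hold without the clique term.

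## 1. Introduction

The Maximum Independent Set (MIS) problem is NP-hard (Karp, 1972). Finding a *maximal* independent set (MaxIS), one to which no node can be added, is easy. The greedy algorithm takes linear time, and logarithmically many parallel rounds suffice (Luby, 1986).

Differentiable solvers replace discrete search by gradient steps on a relaxation over $[0,1]^n$. For suitable penalties, the local minimizers of the standard quadratic relaxation are the MaxISs (Mahdavi Pajouh et al., 2013). Alkhouri et al. (2025) added a term that rewards cliques of the complement graph, and extended this characterization. Their solver, pCQO-MIS, runs projected momentum-based gradient descent (MGD) from many random points and discards each run that fails to end at a MaxIS.

A description of the local minimizers does not show that the iterates reach one. Alkhouri et al. show that points of zero gradient are saddles, and suggest that momentum escapes them. Sun et al. (2026) set saddles aside for the same reason. But saddles also lie on the faces of the box. The usual avoidance theorems do not apply there, because the projection maps open sets onto null sets.

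In this paper, we ask how many iterations pCQO-MIS needs to return any solution at all. Our contributions are the following.

1. **A Role for the Clique Term.** On every graph, it makes all KKT points nondegenerate for all but finitely many edge penalties.
2. **Almost Sure Termination.** For all but countably many momentum values, and under an explicit step-size bound, MGD stops at a MaxIS from almost every initialization. No noise or damping of the projection is needed.
3. **Super-Exponential Solution Time.** On explicit graphs, this takes $n^{\Omega(n)}$ iterations with overwhelming probability, even with exponentially many parallel initializations.
4. **Necessity of Momentum.** On the same graphs, projected gradient descent with overwhelming probability never reaches a MaxIS.

All results concern exact arithmetic. Appendix B compares them with earlier work.

## 2. Preliminaries

**Notations:** Let $G=(V,E)$ have $n$ nodes, adjacency matrix $\mathbf A_G$, complement $G'$, and maximum degree $\Delta(G)$. The neighborhood of a node $u$ is $\mathcal N(u)$. The *mass* of $X\subseteq V$ is $\mathbf x(X)=\sum_{u\in X}\mathbf x_u$, and the *input* of $u$ is $\mathbf x(\mathcal N(u))$. The all-ones vector and matrix are $\mathbf e_n$ and $\mathbf J$, and $\mathrm{Proj}$ is the projection onto $[0,1]^n$. Two node sets are *joined* if all edges between them are present.

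**Problem Statement:** Given an edge penalty $\gamma$ and a clique parameter $\gamma'\ge0$, the relaxation is

$$\min_{\mathbf x\in[0,1]^n} f(\mathbf x)=-\mathbf e_n^T\mathbf x+\tfrac12\mathbf x^T\mathbf H\mathbf x,\qquad \mathbf H=\gamma\mathbf A_G-\gamma'\mathbf A_{G'}.$$

The standard relaxation is the case $\gamma'=0$. Put $L=\lambda_{\max}(\mathbf H)$ and $s=\gamma+\gamma'$. The gradient $\mathbf g=\nabla f$ has entries

$$\mathbf g_u(\mathbf x)=s\,\mathbf x(\mathcal N(u))-1-\gamma'\mathbf x(V\setminus\{u\}).\tag{1}$$

One run of pCQO-MIS, with step size $\alpha>0$ and momentum $\beta\in[0,1)$, starts from $\mathbf v[0]=\mathbf 0$ and iterates

$$\mathbf v[t+1]=\beta\mathbf v[t]+\alpha\mathbf g(\mathbf x[t]),\qquad \mathbf x[t+1]=\mathrm{Proj}(\mathbf x[t]-\mathbf v[t+1]).\tag{2}$$

Its *degree-based initialization* draws $\mathbf x[0]$ from a Gaussian with covariance $\eta\mathbf I$. The mean has entries $1-\deg(u)/\Delta(G)$, rescaled to have maximum $1$.

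**Definition 1 (Solution Time).** The solution time $\tau\le\infty$ is the first $t\ge1$ at which $\{u:\mathbf x_u[t]>0\}$ is a MaxIS.

This is the set that pCQO-MIS tests, so a run with fewer than $\tau$ iterations yields no MaxIS.

**Definition 2 (Nondegenerate KKT Point).** A point $\mathbf x$ is a KKT point if $\mathbf x=\mathrm{Proj}(\mathbf x-\mathbf g(\mathbf x))$. Let $F=\{u:0<\mathbf x_u<1\}$. The point is nondegenerate if $\mathbf g_u(\mathbf x)\neq0$ for all $u\notin F$ and, when $F\ne\emptyset$, the submatrix $\mathbf H_{FF}$ is invertible.

## 3. The Solution Time of pCQO-MIS

We first show that $\tau$ is finite, then construct the hard graphs and state the lower bound. Complete proofs are in Appendix A.

### 3.1 Almost Sure Termination

**Lemma 1.** *Fix $G$ and $\gamma'>0$. For all but finitely many $\gamma$, every KKT point is nondegenerate, and hence there are finitely many. This holds in particular if $\gamma'=1$ and $\gamma+1$ is a prime larger than $n$.*

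*Proof Sketch:* Each degeneracy is a polynomial equation in $s$. At $s=0$ the graph disappears from (1), and the equation is seen to fail.

**Remark 1.** The clique term is needed here. If $\gamma'=0$ and $\gamma>1$, the three-node path has the segment of KKT points $(\sigma,1,1-\sigma)/\gamma$, $\sigma\in[0,1]$.

**Lemma 2.** *Suppose that there are finitely many KKT points, $\beta\in(0,1)$, and*

$$\alpha L<1-\beta+4\sqrt{\beta(1-\beta)}.\tag{3}$$

*Then $\mathbf x[t]$ converges to a KKT point from every $\mathbf x[0]\in\mathbb R^n$.*

*Proof Sketch:* We test the projection inequality against a moving average of past iterates and against the next iterate, and sum over time.

**Remark 2.** For $\beta=0.9$, condition (3) reads $\alpha L<1.3$. The familiar nonconvex heavy-ball condition $\alpha L<2(1-\beta)$ (Ochs et al., 2014) would read $\alpha L<0.2$.

**Lemma 3.** *Suppose that every KKT point is nondegenerate, and fix $\alpha>0$. There is a countable set $\mathcal B$ such that, for $\beta\in(0,1)\setminus\mathcal B$, the initial points from which $\mathbf x[t]$ converges to a non-binary KKT point form a null set. If $\alpha,\gamma,\gamma'$ are algebraic, so is every element of $\mathcal B$.*

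*Proof Sketch:* Once the history of projections is fixed, convergence to a saddle imposes an affine equation on $\mathbf x[0]$. If this equation were trivial for infinitely many $\beta$, the stable characteristic root at the saddle would be a rational function of $\beta$. It is not.

**Theorem 1 (Almost Sure Termination).** *Fix $G$ and $\gamma'>0$. Let $\gamma>1+\gamma'\Delta(G')$ avoid the finite exceptional set of Lemma 1. Let $\alpha>0$ and $\beta\in(0,1)\setminus\mathcal B$ satisfy (3). Then, for almost every $\mathbf x[0]\in\mathbb R^n$, the sequence $\mathbf x[t]$ is eventually constant and equal to the indicator vector of a MaxIS.*

*Proof Sketch:* The three lemmas give a binary limit at which the gradient presses every coordinate against its bound.

### 3.2 The Hard Graphs

Fix $\beta\in[0,1)$ and $\Gamma>1$. We use the following constants, which we have not optimized:

$$b=\min\Big\{1-\beta,\frac1{20(\Gamma+1)}\Big\},\quad r=\Big\lceil\frac8b\Big\rceil,\quad d=\Big\lceil\frac{1000}{b^2}\Big\rceil,$$

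$$D=r(d+8),\quad m=\Big\lceil\frac{10^6D}b\Big\rceil,\quad N=10^{12}rm.$$

Let $K$ be a large integer. Put $m_1=mK$ and $m_i=m$ for $2\le i\le K$.

**Levels.** Level $i\in\{1,\dots,K\}$ consists of $2r+2$ *classes*, each with $m_i$ nodes indexed by $\mathbb Z/m_i\mathbb Z$.

- Two classes, $P_i=\{p_j\}$ and $Q_i=\{q_j\}$, are independent sets joined to each other.
- The *gate* $B_i$ consists of $r$ classes, each a clique. Node $j$ of each is adjacent to $p_{j+l}$ and $q_{j+l}$ for $1\le l\le d$.
- The *shield* $C_i$ consists of $r$ further cliques. Node $j$ of each is adjacent to $p_{j+l}$ and $q_{j+l}$ for $1\le l\le 8$.

The edges between these cliques and $P_i\cup Q_i$ are called *sparse*. Each node has at most $D$ of them.

**Sources.** A *block* with parameter $a$ is a complete bipartite graph with $K$ *centers* and $aK$ *leaves*. A *source* is the set of centers of $N$ disjoint blocks with the same parameter. We take three sources $Z,B_0,C_0$, with $a=10^9,10^6,10^3$ respectively.

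**Connections.** Join $Z$ to every $Q_i$. For each $i\ge0$, join $B_i$ to level $i+1$, and join $C_i$ to all levels $i+2,\dots,K$, whenever these levels exist.

The levels and blocks form the *core*, which has $\nu=\Theta(K)$ nodes. For $n\ge12\nu$, the graph $G(K,n)$ is the disjoint union of the core, a clique on $\lfloor n/4\rfloor$ nodes, and enough isolated nodes to reach order $n$.

### 3.3 The Lower Bound

**Theorem 2 (Solution Time).** *Fix $\beta\in[0,1)$, $\Gamma>1$ and $\eta>0$. There are $c>0$ and, for all large $n$, graphs $G_n,\tilde G_n$ on $n$ nodes with the following properties. Let $\gamma'\ge0$ and*

$$1+\gamma'n<\gamma\le\Gamma(1+\gamma'n),\tag{4}$$

*and let $\mathbf x[0]$ be degree-based or uniform on $[0,1]^n$.*

*(a) On $G_n$, if $\alpha\gamma\le1/(n^2\log n)$, then $\tau\ge(\alpha\gamma)^{-cn}\ge n^{2cn}$ with probability at least $1-e^{-cn}$.*

*(b) On $\tilde G_n$, if $\alpha L\le4$, then $\tau\ge2^{\sqrt n}$ with probability at least $1-e^{-c\sqrt{n/\log n}}$.*

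*(c) If $\beta=0$, both conclusions can be replaced by $\tau=\infty$.*

*Proof Sketch:* The sources push all levels to zero and are then eliminated by their leaves. The levels are released one at a time. While $P_i$ and $Q_i$ are nearly tied, the gate and shield of level $i$ keep fractional values and hold the deeper levels at zero.

A level that has been held for $T$ steps remembers its past only through its velocity, in which the difference between $P_i$ and $Q_i$ has shrunk to $\beta^{\Theta(T)}$. For $i\ge2$, breaking this tie takes about $T/(\alpha\gamma)$ steps, and all deeper levels are held meanwhile. The ties inside the cliques would take longer still to break. So $P_i$ wins first, eliminates the gate and releases level $i+1$. The old shield survives until the new one has risen.

**Remark 3.** Condition (4) is essentially the penalty regime of Theorem 2 of Alkhouri et al. (2025), since $\Delta(G')=n-1$ here. Part (b) covers the whole stability range $\alpha L<2(1+\beta)$ of Polyak (1964). In part (a), a union bound shows that $e^{cn/2}$ parallel runs are all slow with probability at least $1-e^{-cn/2}$.

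**Remark 4.** The two theorems can apply simultaneously. For example, take $\gamma'=1$, $\Gamma=3$, a prime $\gamma+1\in(n+2,2n+4)$, a transcendental $\beta$, and a small rational $\alpha$. Then $\tau$ is almost surely finite on $G_n$, and is $n^{\Omega(n)}$ with high probability. The proof of Theorem 2 needs only $b\le1-\beta$, so part (c) applies to this same graph when the momentum is switched off.

## 4. Conclusion

The clique term and momentum together guarantee that pCQO-MIS eventually returns a maximal independent set. No bound polynomial in $n$, $\gamma$ and $1/\alpha$ holds for the number of iterations, although the task is solvable in linear time.

Our graphs are worst-case constructions with very large constants, and we make no claim about benchmark instances or the effect of rounding errors. We do not know whether the exceptional parameters in Theorem 1 are really needed. In particular, that theorem does not certify a prescribed rational momentum such as $0.9$.

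# Appendix

## A. Proofs

### A.1 Proof of Lemma 1

**Re-statement:** If $\gamma'>0$, all KKT points are nondegenerate for all but finitely many $\gamma$. This includes the case in which $\gamma'=1$ and $s$ is a prime larger than $n$.

*Proof.* Fix a face of the box, with free set $F$ and with $O$ the set of coordinates equal to $1$. Regard $\mathbf H=s\mathbf A_G+\gamma'(\mathbf I-\mathbf J)$ as a function of $s$.

Suppose that $F=\emptyset$ and $u$ is any node, or that $F=\{u\}$. Then $\mathbf g_u$ is constant on the face. It is a polynomial in $s$ whose value at $s=0$ is $-1-\gamma'|O\setminus\{u\}|\ne0$. Away from the roots of these polynomials, binary KKT points are nondegenerate and no KKT point has $|F|=1$.

Now let $|F|\ge2$. The polynomial $\det\mathbf H_{FF}$ equals $\gamma'^{|F|}(1-|F|)\neq0$ at $s=0$. Away from its roots, $\mathbf g_F=\mathbf 0$ has a unique solution $\mathbf x(s)$ in the affine hull of the face. For $w\notin F$, Cramer's rule shows that $\det\mathbf H_{FF}\cdot\mathbf g_w(\mathbf x(s))$ is a polynomial in $s$. At $s=0$, all free coordinates equal

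$$z=-\frac{|O|+1/\gamma'}{|F|-1}<0.$$

For $u\in F$, (1) then gives $\mathbf g_w=\mathbf g_w-\mathbf g_u=\gamma'(\mathbf x_w-z)>0$. So this polynomial is nonzero too. There are finitely many faces, which proves the first claim.

If $\gamma'=1$, all these polynomials have integer coefficients. Their constant terms have absolute values $1+|O\setminus\{u\}|$, $|F|-1$, and $(|F|-1)\mathbf x_w+|O|+1$, all between $1$ and $n$. An integer root divides the constant term, so a prime $s>n$ is not a root. ∎

### A.2 Proof of Lemma 2

**Re-statement:** If the KKT set is finite, $\beta\in(0,1)$ and (3) holds, every run converges to a KKT point.

*Proof.* Let $\bar\alpha=\alpha/(1-\beta)$ and $\mathbf y[0]=\mathrm{Proj}(\mathbf x[0])$. For $t\ge1$ define

$$\mathbf y[t]=\beta\mathbf y[t-1]+(1-\beta)\mathbf x[t],\qquad \mathbf d[t]=\mathbf x[t]-\mathbf y[t-1].$$

Then $\mathbf y[t]$ lies in the box, and

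$$\mathbf y[t]-\mathbf y[t-1]=(1-\beta)\mathbf d[t],\qquad \mathbf x[t+1]-\mathbf x[t]=\mathbf d[t+1]-\beta\mathbf d[t].$$

Since $\mathbf g$ is affine, $\mathbf v[t+1]-\bar\alpha\mathbf g(\mathbf y[t])$ is multiplied by $\beta$ at each step, so it is $O(\beta^t)$.

For every $\mathbf z$ in the box, $\langle\mathbf x[t+1]-\mathbf x[t]+\mathbf v[t+1],\,\mathbf x[t+1]-\mathbf z\rangle\le0$. Add this inequality for $\mathbf z=\mathbf y[t]$, with weight $3-\beta$, to the one for $\mathbf z=\mathbf x[t+2]$. We obtain

$$\big\langle\mathbf d[t+1]-\beta\mathbf d[t]+\bar\alpha\mathbf g(\mathbf y[t]),\ 3\mathbf d[t+1]-\mathbf d[t+2]\big\rangle\le O(\beta^t).\tag{5}$$

Below, sums run over $1\le t\le T$, and $\simeq$ denotes equality up to a term bounded independently of $T$. Put

$$\Sigma_0=\sum\|\mathbf d[t+1]\|^2,\quad\Sigma_1=\sum\|\mathbf d[t+1]-\mathbf d[t]\|^2,\quad\Sigma_2=\sum\|\mathbf d[t+2]-2\mathbf d[t+1]+\mathbf d[t]\|^2.$$

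Expanding the squares gives $\sum\langle\mathbf d[t],\mathbf d[t+1]\rangle\simeq\Sigma_0-\Sigma_1/2$ and $\sum\langle\mathbf d[t],\mathbf d[t+2]\rangle\simeq\Sigma_0-2\Sigma_1+\Sigma_2/2$. Hence

$$\sum\langle\mathbf d[t+1]-\beta\mathbf d[t],\,3\mathbf d[t+1]-\mathbf d[t+2]\rangle\simeq2(1-\beta)\Sigma_0+\tfrac{1-\beta}2\Sigma_1+\tfrac\beta2\Sigma_2.$$

Telescoping the exact Taylor expansion of $f(\mathbf y[t+1])-f(\mathbf y[t])$ gives

$$\bar\alpha\sum\langle\mathbf g(\mathbf y[t]),\mathbf d[t+1]\rangle\simeq-\tfrac\alpha2\sum\mathbf d[t]^T\mathbf H\mathbf d[t].$$

Together with $\mathbf g(\mathbf y[t])=\mathbf g(\mathbf y[t+1])-(1-\beta)\mathbf H\mathbf d[t+1]$, this yields

$$\bar\alpha\sum\langle\mathbf g(\mathbf y[t]),3\mathbf d[t+1]-\mathbf d[t+2]\rangle\simeq-\tfrac\alpha2\sum(\mathbf d[t+1]-\mathbf d[t])^T\mathbf H(\mathbf d[t+1]-\mathbf d[t])\ge-\tfrac{\alpha L}2\Sigma_1.$$

Summing (5) therefore gives

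$$4(1-\beta)\Sigma_0+\beta\Sigma_2\le(\alpha L-1+\beta)\Sigma_1+O(1).$$

Summation by parts and Cauchy–Schwarz give $\Sigma_1\le\sqrt{\Sigma_0\Sigma_2}+O(1)$. Thus

$$4\sqrt{\beta(1-\beta)}\,\Sigma_1\le4(1-\beta)\Sigma_0+\beta\Sigma_2+O(1).$$

By (3), $\Sigma_1$ is bounded, and then so is $\Sigma_0$. Hence $\mathbf d[t]\to\mathbf 0$. It follows that $\mathbf x[t+1]-\mathbf x[t]\to\mathbf 0$ and $\mathbf v[t+1]-\bar\alpha\mathbf g(\mathbf x[t])\to\mathbf 0$, so every cluster point is a KKT point. A bounded sequence with vanishing increments and finitely many cluster points converges. ∎

### A.3 Proof of Lemma 3

**Re-statement:** If all KKT points are nondegenerate, then for each $\alpha$ and all but countably many $\beta$, almost no run converges to a non-binary KKT point.

*Proof.* Fix one of the finitely many non-binary KKT points $\mathbf x^*$, with free set $F$. The matrix $\mathbf H_{FF}$ is invertible and has trace zero, so it has an eigenvalue $\lambda<0$. Let $\boldsymbol\xi$ be a corresponding unit eigenvector, extended by zeros, and put $\kappa=-\alpha\lambda>0$.

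Suppose that $\mathbf x[t]\to\mathbf x^*$. Then $\mathbf v[t]\to\alpha\mathbf g(\mathbf x^*)/(1-\beta)$. By nondegeneracy there is $T\ge2$ such that, for all $t\ge T$, the step producing $\mathbf x[t]$ clips no coordinate in $F$ and clips every other coordinate $u$ to $\mathbf x_u^*$. The numbers $a[t]=\boldsymbol\xi^T(\mathbf x[t]-\mathbf x^*)$ then satisfy

$$a[t+2]=(1+\beta+\kappa)a[t+1]-\beta a[t],\qquad t\ge T.$$

The characteristic polynomial equals $\beta$ at $0$ and $-\kappa$ at $1$. Its roots therefore satisfy $0<\rho_-<1<\rho_+$. The quantity $a[t+1]-\rho_-a[t]$ is multiplied by $\rho_+$ at each step, so convergence forces

$$a[T+1]=\rho_-a[T].\tag{6}$$

A *history* specifies $T$ and, for each of the first $T+1$ steps, which coordinates are clipped to $0$, clipped to $1$, or left unclipped. We consider only histories whose last two steps leave $F$ unclipped. There are countably many. For a fixed history, the projection at step $t$ is an affine map whose linear part is a diagonal $0/1$ matrix $\mathbf D_t$. Thus (6) is an affine equation in $\mathbf x[0]$.

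The derivatives of $\mathbf x[t]$ and $\mathbf v[t]$ with respect to $\mathbf x[0]$, in the direction $\boldsymbol\xi$, obey

$$\mathbf X_0=\boldsymbol\xi,\quad\mathbf V_0=\mathbf 0,\quad\mathbf V_{t+1}=\beta\mathbf V_t+\alpha\mathbf H\mathbf X_t,\quad\mathbf X_{t+1}=\mathbf D_{t+1}(\mathbf X_t-\mathbf V_{t+1}).$$

Treat $\beta$ as an indeterminate. By induction, $\mathbf V_t$ and $\mathbf X_t$ have degree at most $t-1$ for $t\ge1$. The coefficient of $\beta^{t-1}$ is $\alpha\mathbf H\boldsymbol\xi$ in $\mathbf V_t$, and is $-\alpha\mathbf D_t\mathbf H\boldsymbol\xi$ in $\mathbf X_t$ for $t\ge2$. Put $\pi_t=\boldsymbol\xi^T\mathbf X_t$. Since $\mathbf D_T\boldsymbol\xi=\boldsymbol\xi$, the polynomial $\pi_T$ has leading coefficient $\kappa$, and so is nonzero.

Equation (6) defines a null set unless $\pi_{T+1}(\beta)=\rho_-\pi_T(\beta)$. In that case the quadratic formula shows that $\beta$ solves

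$$\big(2\pi_{T+1}-(1+\beta+\kappa)\pi_T\big)^2=\big((\beta+\kappa-1)^2+4\kappa\big)\,\pi_T^2.\tag{7}$$

This is not a polynomial identity. Indeed, the right side has a complex root of odd multiplicity at $1-\kappa+2\sqrt{-\kappa}$, while the left side is a square. So (7) has finitely many solutions, and they are algebraic if $\alpha,\gamma,\gamma'$ are.

Let $\mathcal B$ collect these solutions over all histories and all $\mathbf x^*$. For $\beta\notin\mathcal B$, the initial points in question lie in countably many hyperplanes. ∎

### A.4 Proof of Theorem 1

**Re-statement:** Under the conditions of Lemmas 1–3 and $\gamma>1+\gamma'\Delta(G')$, almost every run is eventually constant at a MaxIS vector.

*Proof.* Almost every run converges to a binary nondegenerate KKT point $\mathbf x^*$. The velocity tends to $\alpha\mathbf g(\mathbf x^*)/(1-\beta)$, which is positive where $\mathbf x_u^*=0$ and negative where $\mathbf x_u^*=1$. Hence $\mathbf x[t]=\mathbf x^*$ for large $t$.

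A selected node with a selected neighbor would have $\mathbf g_u\ge\gamma-1-\gamma'\Delta(G')>0$. An unselected node with no selected neighbor would have $\mathbf g_u<0$. Both contradict the KKT condition. ∎

### A.5 Proof of Theorem 2

We work on $G(K,n)$ with $12\nu\le n\le\nu^3$. We assume (4) and $\alpha\gamma\le1/(\nu^2\log\nu)$. Asymptotic notation refers to $K\to\infty$ with $\beta,\Gamma,\eta$ fixed, and is uniform in everything else. Put

$$h=\frac{\alpha s}{1-\beta}.$$

Since $s\le2\gamma$, we have $h\nu^2=o(1)$.

Call $\mathbf x[0]$ *typical* if $\|\mathbf x[0]\|_\infty\le\nu$ and $\mathrm{Proj}(\mathbf x[0])$ has average at least $1/4$ on the centers of each block, on the leaves of each block, and on the isolated nodes.

**Re-statement (deterministic form):** For large $K$ and every typical $\mathbf x[0]$, we have $\tau\ge(\alpha\gamma)^{-K/2}$. If $\beta=0$, then $\tau=\infty$.

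We prove this through three lemmas and deduce Theorem 2 at the end. Fix a typical $\mathbf x[0]$. A node set *is zero* when all its coordinates vanish.

**Lemma 4.** *Let $t_0=2\lceil\log^2\nu\rceil$. For $1\le t\le t_0$, each core coordinate is within $o(1)$ of its value in $\mathrm{Proj}(\mathbf x[0])$. For $t\ge t_0$ and every core node $u$,*

$$\mathbf v_u[t+1]=h\big(\mathbf x[t](\mathcal N(u))-b_u[t]\big)\quad\text{for some }b_u[t]\in[b,2].\tag{8}$$

*Proof.* Write $\mathbf g_u/s=\mathbf x(\mathcal N(u))-\theta_u$, where $\theta_u=(1+\gamma'\mathbf x(V\setminus\{u\}))/s$. For $t\ge1$, (4) gives $0<\theta_u\le1$. So $|\mathbf g_u|/s\le\nu$ on the core, and $\mathbf g_u<0$ on isolated nodes. At $t=0$, both kinds of node have $|\mathbf g_u|/s\le2\nu^2$. Moreover,

$$\mathbf v[t+1]=h(1-\beta)\sum_{j=0}^t\beta^j\,\mathbf g(\mathbf x[t-j])/s.\tag{9}$$

On the core, $|\mathbf v_u[t+1]|\le h\nu+2h\nu^2(1-\beta)\beta^t$, which proves the first claim.

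By (9), an isolated node loses at most $2h\nu^2=o(1)$ over the whole run. There are at least $n/2$ isolated nodes, so their mass stays above $n/10$. Since $s\le(\Gamma+1)(1+\gamma'n)$, we get $\theta_u\in[2b,1]$ on the core for all $t\ge1$.

Let $t\ge t_0$. The terms of (9) with $j>t_0/2$ contribute $O(h\nu^2\beta^{t_0/2})=o(h)$. After time $t_0/2$, core coordinates move by at most $2h\nu$ per step. So for $j\le t_0/2$, the inputs of $u$ at times $t-j$ and $t$ differ by at most $2jh\nu^2$. These differences contribute $O(h^2\nu^2)=o(h)$. Thus (8) holds with $2b-o(1)\le b_u[t]\le1+o(1)$. ∎

We use the following consequences of (8) without comment. In one step, a core coordinate rises by at most $2h$ and falls by at most $h$ times its input. It does not rise if its input is at least $2$.

Define

$$U=\frac1{10^9Kh},\qquad t_1=\lceil11U\rceil,\qquad T_0=\lfloor50U\rfloor.$$

Since $hK^2=o(1)$, we have $K=o(T_0)$, $\log(1/h)=o(T_0)$ and $t_1\le T_0/2$.

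We say that level $i$ is *ready* if there are integers $T_{i-1}\ge T_0$ and $R_i\in[T_{i-1},250T_{i-1}]$ such that, with $R_i'=R_i+\lceil1/(hm_i)\rceil$:

1. Level $i$ is zero on $[t_1,T_{i-1}]$, and all deeper levels are zero on $[t_1,R_i']$.
2. The sets $B_j$ with $j\le i-1$ and $C_j$ with $j\le i-2$ are zero from $R_i$ on.
3. The set $C_{i-1}$ is zero from $T_{i-1}+2/(bh)$ on.
4. $\tau>R_i'$.

**Lemma 5.** *Level $1$ is ready, and $Z$ is zero from $t_1$ on. At some time before $t_1$, all levels are zero and $\mathbf v_q-\mathbf v_p\ge h$ for all $i$, $p\in P_i$ and $q\in Q_i$.*

*Proof.* Up to time $t_0$, both sides of every block have average at least $1/5$.

Consider a block with parameter $a$. A leaf has input at most $K$, so it loses at most $11/a\le0.011$ between $t_0$ and $11/(aKh)$. During this period, each center has input at least $0.18aK$, and falls by at least $haK/10$ per step until it is zero. All centers therefore vanish by time $11/(aKh)$. The leaves then have input zero and do not fall, so the centers stay zero forever. Thus $Z$, $B_0$ and $C_0$ are zero from $11U$, $11000U$ and $0.011/(Kh)$ on, respectively. The leaves of every block always have positive mass.

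Let $t_*=t_0+\lceil20/(NKh)\rceil$, so that $t_*\le21/(NKh)\le U/40$. We prove two claims by simultaneous induction on time.

- A source with parameter $a$ has mass at least $NK/10$ on $[t_0,1/(20aKh)]$. The right endpoints for $Z,B_0,C_0$ are $U/20$, $50U$, $50000U$.
- Level $1$ is zero on $[t_*,50U]$, and the other levels are zero on $[t_*,50000U]$.

Level $1$ is joined to $B_0$, and the others to $C_0$. While the first claim holds, their nodes fall by at least $hNK/20$ per step until they are zero, and then stay there. This gives the second claim.

While the second claim holds, a center loses at most $1/20$ because of its leaves. The levels have at most $8rmK$ nodes, so it loses at most $8rmK\,ht_*\le1/20$ because of them. The average of the source stays at least $1/10$, which gives the first claim.

Take $R_1=\lceil11000U\rceil$. Since $1/(hm_1)\le1000U$, we have $R_1'<50000U$. Until that time, some block of $C_0$ has a positive center and a positive leaf, so the support is not independent. Hence level $1$ is ready.

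At time $t_*$, the input of $q\in Q_i$ exceeds that of $p\in P_i$ by $\mathbf x(Z)\ge3$. By (8), the last assertion holds at time $t_*+1$. ∎

**Lemma 6.** *Let $\beta>0$ and $\ell=\log(1/\beta)$. If level $i<K$ is ready, then level $i+1$ is ready with*

$$T_i\ge\frac{\ell\,T_{i-1}}{4hm_i}.\tag{10}$$

*If $\beta=0$, then $\tau=\infty$.*

*Proof.* Assume first that $\beta>0$. Write $T=T_{i-1}$, $R=R_i$, $R'=R_i'$ and $k=m_i$. We have $k=o(T)$ and $hk\nu=o(1)$. Put

$$\hat T=\frac{\ell T}{4h(D+1)}.$$

Steps 1 and 2 use the exact recursion (2), because the differences they track are far below the precision of (8).

*Step 1: Each class stays nearly constant.* Let $\mathrm{osc}(\mathbf z)$ be the largest difference between two coordinates of $\mathbf z$ in the same class of level $i$. Two such nodes $u,u'$ have the same number of sparse neighbors in each class. Their other neighbors coincide, apart from a possible edge $uu'$. By (1),

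$$\mathrm{osc}(\mathbf g(\mathbf x))\le s(D+1)\,\mathrm{osc}(\mathbf x).$$

Let $\Phi[t]=\mathrm{osc}(\mathbf x[t])+\frac\beta{1-\beta}\mathrm{osc}(\mathbf v[t])$. Clipping does not increase differences, so

$$\Phi[t+1]\le\mathrm{osc}(\mathbf x[t])+\tfrac1{1-\beta}\mathrm{osc}(\mathbf v[t+1])\le(1+h(D+1))\Phi[t].$$

On $[t_1,T]$ the level is zero, so $\Phi$ is multiplied by $\beta$ at each step. Since $\Phi[t_1]=O(h\nu)\le1$ and $t_1\le T/2$, we get $\Phi[T]\le e^{-\ell T/2}$. Consequently,

$$\mathrm{osc}(\mathbf x[t])\le e^{-\ell T/4}=o(1/k)\qquad\text{for }T\le t\le\hat T.\tag{11}$$

*Step 2: The tie between $P_i$ and $Q_i$ lasts long.* Put $\delta_j=\mathbf x_{p_j}-\mathbf x_{q_j}$, $w_j=\mathbf v_{q_j}-\mathbf v_{p_j}$ and $\delta=\min_j\delta_j$. The nodes $p_j$ and $q_j$ have the same sparse neighbors, so

$$w_j[t+1]=\beta w_j[t]+h(1-\beta)\Big(\sum_l\delta_l[t]-\frac{\gamma'}s\delta_j[t]+\mathbf x[t](Z)\Big).$$

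Start from the time given by Lemma 5. Since $\gamma'/s\le1$ and clipping is monotone, induction gives, for $t\ge t_1$,

$$0\le\delta_j[t+1]\le\delta_j[t]+w_j[t+1],\qquad w_j[t+1]\ge\max\{h\beta^{t+1},\ hbk\,\delta[t]/2\}.\tag{12}$$

Let $\Psi=\max_j\delta_j+\frac\beta{1-\beta}\max_jw_j$. The source $Z$ is zero from $t_1$ on. As in Step 1, we obtain $\Psi[T]\le e^{-\ell T/2}$ and $\Psi[t+1]\le(1+hk)\Psi[t]$.

Define $T_i$ as the first $t\ge T$ with $\delta[t]\ge1/k$, possibly infinite for now. Then $hkT_i\ge\ell T/2-\log k$, which gives (10). In particular $T_i/T\to\infty$ and $hT_i\to\infty$. So $T_i$ exceeds both $R'$ and $T+2/(bh)$.

In Steps 3–5, all times are restricted to $[T,\hat T]$.

*Step 3: Upper bounds.* Suppose a clique node of level $i$ has value at least $4/k$. By (11), its own clique gives it input at least $2$. A node of $Q_i$ with value at least $4/k$ also has input at least $2$, because $\mathbf x(P_i)\ge\mathbf x(Q_i)$. These nodes start at zero and rise by at most $2h\le1/k$ per step. Thus

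$$\mathbf x_u[t]\le5/k\qquad(u\in Q_i\cup B_i\cup C_i).\tag{13}$$

Before $T_i$, some node of $P_i$ is at most $6/k$, so by (11) all are at most $7/k$. Hence

$$\mathbf x_p[t]\le8/k+2h\max\{t-T_i,0\}\qquad(p\in P_i).\tag{14}$$

*Step 4: The gate and shield hold the deeper levels.* Let $S=T_i+b/(64h)$. By (13) and (14), sparse edges give a gate node input at most $13d/k\le b/2$ until $T_i$. They give a shield node input at most $104/k+b/4\le b/2$ until $S$.

Let $X$ be one of these cliques, and let $t\ge R$ lie in the corresponding period. By readiness, its neighbors in the sources and earlier levels are zero. If its neighbors in deeper levels are also zero, summing (8) over $X$ gives

$$\mathbf x[t+1](X)\ge(1-hk)\,\mathbf x[t](X)+hkb/2.$$

Here (13) rules out clipping at $1$. The deeper levels are zero until $R'$, so $\mathbf x[R'](X)\ge\frac b2(1-e^{-1})\ge b/4$. The displayed inequality preserves this bound.

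While the bound holds, the gate and the shield each have mass at least $rb/4\ge2$, so the levels joined to them stay zero. By induction on time, level $i+1$ is zero until $T_i$, and all deeper levels are zero until $S$.

Since $5/k<b/4$, each shield clique has at least two positive nodes during $[R',S]$. Therefore $\tau>\min\{S,\hat T\}$.

*Step 5: The tie breaks before $\hat T$.* For $t\ge R$, we claim that

$$\delta_j[t+1]\ge\min\big\{1/2,\ \delta_j[t]+\min\{w_j[t+1],hb/2\}\big\}.\tag{15}$$

Before clipping, the new value of $p_j$ is at least that of $q_j$. So there are three cases.

- Neither is clipped. Then $\delta_j[t+1]=\delta_j[t]+w_j[t+1]$.
- The node $p_j$ is clipped at $1$. Then $\delta_j[t+1]\ge1-5/k-2h\ge1/2$.
- The node $q_j$ is clipped at $0$, and $p_j$ is not clipped at $1$. Then $\mathbf x_{q_j}[t]\le h\nu$, so $\mathbf x[t](Q_i)=o(1)$ by (11). The neighbors of $p_j$ outside the level are zero, so its input is at most $5D/k+o(1)\le b/2$. Thus $\delta_j[t+1]=\mathbf x_{p_j}[t+1]\ge\delta_j[t]+hb/2$.

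This proves (15). Combining it with (12) gives $\delta[R+1]\ge hb\beta^{R+1}/2$ and

$$\delta[t+1]\ge\min\Big\{\frac12,\ \delta[t]+\frac{hb}2\min\{k\delta[t],1\}\Big\}.\tag{16}$$

Until $T_i$, therefore, $\delta$ grows by a factor of at least $e^{hbk/4}$ per step. Since $R\le250T$ and $\log(1/h)=o(T)$, at most $1001\,\ell T/(hbk)$ such steps bring it to $1/k$. Both $R$ and $1/h$ are $o(T/(hk))$. By the choice of $m$, all these steps fit before $\hat T$, and

$$T_i+\frac2{bh}\le\frac{1002\,\ell T}{hbk}\le\hat T.$$

*Step 6: The next level is released.* By (16), for $T_i\le t\le\hat T$ every node of $P_i$ has value at least $\min\{1/2,hb(t-T_i)/2\}$.

Once $t-T_i\ge6/(bdh)$, every gate node has input at least $3$. It then falls by at least $h$ per step, from a value of at most $5/k$. So $B_i$ is zero from

$$R_{i+1}=T_i+\lceil7/(bdh)\rceil\le2T_i$$

until $\hat T$.

Once $t-T_i\ge1/(bh)$, all nodes of $P_i$ are at least $1/2$, and all other nodes of the level have input at least $4$. These other nodes therefore vanish by $T_i+2/(bh)$. This configuration persists forever by (8), since $P_i$ then has input zero and does not fall.

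Finally, $R_{i+1}'\le T_i+(7/(bd)+1/m)/h+2\le S\le\hat T$. Together with Step 4 and $T_i>T+2/(bh)$, this verifies all four conditions of readiness for level $i+1$.

*The case $\beta=0$.* Take $i=1$. Then $\Phi[T_0]=\Psi[T_0]=0$, so the inequalities of Steps 1 and 2 show that both quantities vanish forever. Steps 3 and 4 apply with $\hat T=T_1=\infty$, and give $\tau=\infty$. ∎

*Proof of Theorem 2.* For $\beta>0$, Lemmas 5 and 6 give $T_1\ge T_0\ge1$ and

$$\tau>T_{K-1}\ge\Big(\frac{\ell}{4hm}\Big)^{K-2}\ge(\alpha\gamma)^{-K/2}$$

for large $K$, because $h\le2\alpha\gamma/(1-\beta)$. For $\beta=0$ they give $\tau=\infty$. This proves the deterministic form.

The added clique gives $\Delta(G)\ge2\nu$. So the degree-based mean is at least $1/2$ on all core and isolated nodes. Under either initialization, the corresponding coordinates of $\mathrm{Proj}(\mathbf x[0])$ are independent with expectation at least $1/2$. By Hoeffding's inequality and the Gaussian tail bound, $\mathbf x[0]$ is atypical with probability at most

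$$(6N+1)e^{-K/8}+2ne^{-(\nu-1)^2/(2\eta)}=e^{-\Omega(K)}.$$

For (a), let $G_n=G(K,n)$ with the largest $K$ such that $12\nu\le n$. Then $K=\Theta(n)$, and $\alpha\gamma\le1/(\nu^2\log\nu)$.

For (b), let $\tilde G_n=G(K,n)$ with the largest $K$ such that $20\nu^2\log\nu\le n$. Then $K=\Theta(\sqrt{n/\log n})$. The Rayleigh quotient of the added clique gives $L\ge\gamma n/5$. So $\alpha L\le4$ implies $\alpha\gamma\le20/n\le1/(\nu^2\log\nu)$. For large $n$, we conclude that $\tau\ge(n/20)^{K/2}\ge2^{\sqrt n}$.

Part (c) is the case $\beta=0$ of the deterministic form. ∎

## B. Related Work

**1) Quadratic Relaxations of MIS:** Mahdavi Pajouh et al. (2013) and Alkhouri et al. (2025) characterize local optima. Sun et al. (2026) show that gradient methods can stall at MaxISs that a swap would improve. None of these results bounds the solution time or proves it finite. Lemma 1 is similar in spirit to the regularization of Bomze (1997), where a multiple of $\|\mathbf x\|_2^2$ removes spurious solutions of the Motzkin–Straus program.

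**2) Saddle Avoidance and Convergence:** Without constraints, gradient descent and the heavy-ball method avoid strict saddles from almost every initial state (Lee et al., 2016; O'Neill & Wright, 2019). Projected gradient descent can converge to one with positive probability (Nouiehed et al., 2018). Theorem 2(c) shows that, on the MIS relaxation, its failure probability can be exponentially close to one.

Davis & Drusvyatskiy (2022) restore avoidance of active strict saddles by damping the update, so that preimages of null sets are null. Muşat & Boumal (2025) obtain that property for gradient descent by excluding exceptional step sizes. Iteration (2) lacks the property, and it starts on the null set $\mathbf v=\mathbf 0$. Lemma 3 also excludes exceptional parameters, but uses an algebraic argument in its place.

Testing a monotone operator against past and future iterates, as in Lemma 2, is the multiplier technique of Zames & Falb (1968). Lessard et al. (2016) brought such multipliers to the analysis of optimization methods.

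**3) Slow Gradient Dynamics:** The closest earlier result is due to Du et al. (2017), and the idea that escape times multiply along a chain of saddles is theirs. They design a smooth function from quadratic pieces and splines on which gradient descent needs $e^{\Omega(n)}$ steps, with the minimizers outside the initialization region. In Theorem 2 the objective is a single prescribed quadratic, and only an unweighted graph is chosen. The method has momentum, and the initialization may be uniform on the whole feasible set.

Šíma & Orponen (2001) obtain exponential transients in weighted continuous-time Hopfield networks. For general box-constrained quadratics, finding a KKT point is CLS-complete (Fearnley et al., 2024), and finding a second-order stationary point is PLS-hard (Kontogiannis et al., 2026). Those results rely on the freedom to choose numerical weights. Here a local minimizer can be found greedily in linear time, so the delay comes entirely from the dynamics.
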